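# Observational Learning with a Scheduled Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Poojary and Berry ask how a planner should spend a budget $b$ on the qualities $p_1\le p_2$ of a binary private signal when every agent receives the same improvement. We determine how much the planner gains by giving different agents different, publicly known improvements, each within the same budget. Let $\varepsilon=1-p_2-b$. In units of $\varepsilon/2$, and up to an additive 4, the least probability of a wrong cascade falls from the cascade constant of the *improved* channel to that of the *original* channel. For fixed qualities, it thus falls from $\Theta(\varepsilon\log(1/\varepsilon))$ to $\Theta(\varepsilon)$. A periodic schedule that withholds part of the budget achieves this, and the matching lower bound covers all history-dependent policies. We also give exactly optimal policies for all symmetric instances and for an open set of asymmetric ones, and we determine how the gain depends on the number of distinct allocations used.

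## I. Introduction

Suppose that buyers decide one after another whether to purchase an item of unknown quality. Each sees a noisy private signal and all earlier decisions. With binary signals, the public record eventually outweighs any single signal, and the remaining buyers imitate their predecessors [1], [2]. This *information cascade* is wrong with positive probability.

Wu, Poojary and Berry [3] give a planner a budget for improving the two signal qualities. Setting aside the jumps at rational cascade constants other than 1, they show that the planner should either spend everything on the better quality or equalize the two. Their planner treats all agents alike. We keep their model, objective and budget constraint, but let the allocation vary between agents. Theorem 1 shows how far this improves on every uniform allocation: essentially by the ratio of the cascade constants after and before the improvement, which is unbounded. Theorem 2 gives exact optima. Theorem 3 shows that when $p_1<p_2$, each distinct allocation is worth two units of the cascade constant.

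Among related works, Arghal et al. [4] let a planner choose each agent's precision from the public history. Their channels are symmetric, and their objective is discounted and includes the cost of precision. Arieli et al. [5] design one common signal for a self-interested sender. The idea that a better-informed agent can break a cascade goes back to [1], and Ottaviani and Sørensen [6] study the order in which unequal experts should speak. Our construction builds on this idea. Simulations in [7] show that greater accuracy can make wrong cascades more likely. On the other hand, Sato and Shimizu [8] prove that with identical binary signals and a generic binary decision problem, better signals help every agent. Here, giving some agents worse signals helps by an unbounded factor, and the effect does not depend on tie-breaking. Unlike in [9], all agents act optimally. Our martingale tools are standard [10].

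Our approach uses temporary cascades. Weakly improved agents are tuned so that a purchase always moves the public belief to the same point. There the weak agents herd, but a fully improved agent still follows its signal and can undo the purchase. The lower bounds count the purchases that cannot be undone.

## II. Preliminaries

### A. Model

The item's value $V\in\{G,B\}$ is uniform. Agent $n$ sees the history $\mathcal H_{n-1}$ of earlier actions and a signal in $\{H,L\}$. It buys ($Y$) if $G$ is more likely, declines ($N$) if $B$ is more likely, and follows its signal when indifferent. The signal is drawn afresh from a *channel* $(s,t)$, where $s=\mathbb P(L\mid G)$ and $t=\mathbb P(H\mid B)$.

An instance consists of qualities $\frac12<p_1\le p_2<1$ and a budget $0\le b<1-p_2$. Write
$$x=1-p_1,\qquad y=1-p_2,\qquad \varepsilon=y-b .$$
As in [3], the qualities can be raised by $c_1,c_2\ge0$ with $c_1+c_2\le b$. A channel is therefore *feasible* if
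$$s\le x,\qquad t\le y,\qquad s+t\ge x+\varepsilon. \tag{1}$$
In particular, $s,t\in[\varepsilon,x]$. The *full channel* $F=(x,\varepsilon)$ spends the whole budget on $p_2$. Define
$$\lambda=\frac{1-\varepsilon}{x},\qquad \mu=\frac{1-x}{\varepsilon},\qquad \Gamma=\lambda\mu,\qquad \lambda_0=\frac{1-y}{x}>1 .$$

### B. Optimal decisions and cascades

Let $\ell_n=\mathbb P(\mathcal H_n\mid B)/\mathbb P(\mathcal H_n\mid G)$. By Bayes' rule, an agent with channel $(s,t)$ who faces the ratio $\ell$ follows its signal exactly when
$$\frac{s}{1-t}\le\ell\le\frac{1-s}{t}. \tag{2}$$
We call such an agent *active*. An active $Y$ divides $\ell$ by $(1-s)/t$, and an active $N$ multiplies it by $(1-t)/s$. For a feasible channel, both factors are at least $\lambda_0$. An inactive agent plays $Y$ if $\ell<1$, plays $N$ if $\ell>1$, and leaves $\ell$ unchanged. The full channel is active on $[1/\lambda,\mu]$.

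The *cascade constant* of [3] is
$$a(s,t)=\log\frac{1-s}{t}\Big/\log\frac{1-t}{s}.$$
We write $a_0=a(x,y)$ and $a_b=a(x,\varepsilon)$, so that $\mu=\lambda^{a_b}$.

### C. Budget Scheduling Problem

A *policy* is a commonly known rule that assigns a feasible channel to each history. It is a *schedule* if the channel depends only on the agent's index, and *uniform* if the channel is constant.

Lemma 1 below shows that every policy ends in a permanent cascade. Let $W=1-\mathbb P_{\rm cc}$ be the probability that this cascade is wrong. Denote its infima over uniform policies, schedules and all policies by
$$W_{\rm unif}\ge W_{\rm sch}\ge W_{\rm all}.$$
The problem posed in [3] is that of $W_{\rm unif}$. None of our results excludes rational cascade constants. All proofs are in the Appendix.

## III. Analysis of Cascade Probability

### A. Cost of a History

Put $\phi(\ell)=\min\{1,1/\ell\}$, and write $\mathbb E_B$ for expectation given $V=B$.

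**Lemma 1.** *The following hold under every policy.*

(a) *We have $1/\Gamma\le\ell_n\le\Gamma$. The value $1/\Gamma$ can be entered only by the channel $F$ from $1/\lambda$, or by its mirror $(\varepsilon,x)$ from $1/\mu$.*

(b) *Almost surely only finitely many agents are active, and $2W=\mathbb E_B\,\phi(\ell_\infty)$.*

(c) *The* cost *$v(\mathcal H_n):=\mathbb E_B[\phi(\ell_\infty)\mid\mathcal H_n]$ of a history is at most $\phi(\ell_n)$.*

The next bound is a routine consequence of bounded beliefs. Section V shows that it can often be attained.

**Proposition 1.** *Every policy has $W\ge 1/(1+\Gamma)\ge x\varepsilon$. The first inequality is an equality if and only if $\ell_\infty\in\{1/\Gamma,\Gamma\}$ almost surely.*

We also need an estimate of the cascade constant.

**Lemma 2.** *If $0<t\le s<\frac12$ and $\alpha=\log t/\log s$, then $\alpha-1\le a(s,t)\le\alpha$.*

### B. Temporary Cascades

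For $r\ge1$ and $0<s<1$, define the *rung*
$$R(r,s)=\Big(s,\ \frac{1-s}{\lambda r}\Big).$$
By (1), $R(r,x)$ is feasible exactly when $p_1/y\le\lambda r\le\mu$.

**Lemma 3.** *The rung $R(r,s)$ is active at $r$. From there, a $Y$ leads to $1/\lambda$, and an $N$ leads to the point $r'$ given by*
$$\lambda r'-1=(\lambda r-1)/s. \tag{3}$$
*If $s\ge x$ and $\lambda r<\mu$, then the interval (2) of the rung lies inside $(1/\lambda,\mu)$.*

A sequence of rungs can therefore accumulate bad news while all purchases wait at $1/\lambda$, where the next full agent re-examines them.

## IV. Single-side Schedules

Under the uniform policy $F$, about $a_b$ declines are needed to start an $N$ cascade. When $V=B$, nearly every one of these agents can start a wrong cascade alone, with probability $\varepsilon$. We replace most of them by rungs. The first $a_0$ or so cannot be replaced, because their rungs would be worse than the original channel.

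Let $k=\lfloor\log(p_1/y)/\log\lambda\rfloor$ and $r_0=\lambda^k$. Define $r_1,r_2,\dots$ by (3) with $s=x$, and let $J\ge0$ be the first index with $\lambda r_J\ge\mu$. The *ladder schedule* repeats the block
$$\underbrace{F,\dots,F}_{k},\ \ R(r_0,x),\dots,R(r_{J-1},x),\ \ F. \tag{4}$$
It improves only $p_2$, so no agent gets a better signal than under the uniform policy $F$.

**Proposition 2.** *The ladder schedule is feasible and has $2W\le(a_0+4)\varepsilon$. The uniform policy $F$ has $2W\le(a_b+4)\varepsilon$.*

Both estimates are nearly optimal, even for a planner who improves both qualities.

**Proposition 3.** *Every policy has $2W\ge(a_0-4)\varepsilon$.*

**Proposition 4.** *Every uniform policy has $2W\ge(a_b-4)\varepsilon$.*

Propositions 2–4 together give our main result.

**Theorem 1.** *For every instance,*
$$a_b-4\le\frac{2W_{\rm unif}}{\varepsilon}\le a_b+4
\qquad\text{and}\qquad
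a_0-4\le\frac{2W_{\rm all}}{\varepsilon}\le\frac{2W_{\rm sch}}{\varepsilon}\le a_0+4 .$$

Fix the qualities and let $b\uparrow1-p_2$. Then $a_0$ stays fixed, while $a_b=\log\varepsilon/\log x+O(1)$. With Proposition 1, this gives
$$W_{\rm unif}=\Theta(\varepsilon\log(1/\varepsilon)),\qquad W_{\rm sch}=\Theta(\varepsilon),\qquad W_{\rm all}=\Theta(\varepsilon).$$
Moreover, in every instance, reacting to the history lowers the optimal $W$ by at most $4\varepsilon$.

## V. Double-side Policies and Exact Optimality

Call a policy *perfect* if it attains the bound of Proposition 1, that is, if
$$\mathbb P_{\rm cc}=\frac{p_1(p_2+b)}{p_1(p_2+b)+(1-p_1)(1-p_2-b)} . \tag{5}$$
A perfect policy is optimal among all policies.

**Theorem 2.**

(a) *If $p_1=p_2$, then spending the whole budget alternately on $p_2$ and on $p_1$ is perfect. For $b>0$, no uniform policy is perfect.*

(b) *Let $p_1<p_2$ and $\varepsilon\le x^2$. Write $\varepsilon=\xi x^{q-1}$, with an integer $q\ge2$ and $x^2<\xi\le x$. A perfect policy exists if*
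$$x(1-\xi)\le y(1-\varepsilon), \tag{6}$$
*and only if $x(1-x)\le y(1-\varepsilon)$. When $\varepsilon=x^q$, the two conditions coincide, and the policy can be a single-side schedule of period $q$.*

(c) *Suppose that the planner may also garble each signal through a publicly known binary channel. Then each agent is still correct with probability at most (5), and every instance has a periodic schedule that attains (5).*

For example, take $(p_1,p_2)=(0.6,0.7)$ and $b=0.14$. The two strategies of [3] give $W\approx0.191$ and $W\approx0.131$. The schedule in (b) raises $p_2$ by $0.14$ for even agents and by only $1/70$ for odd agents. It achieves the optimum $W=8/71\approx0.113$.

Condition (6) also covers an open set of instances, since it follows from $x(1-x^2)<y(1-\varepsilon)$. Outside the cases of Theorem 2, we do not determine $W_{\rm all}$ exactly.

Our schedules make some agents indifferent, but this is only for convenience.

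**Proposition 5.** *For $b>0$ and $\delta>0$, there is a schedule under which no agent is ever indifferent and $2W\le(a_0+4)\varepsilon+\delta$. If $p_1=p_2$, there is also such a schedule with $W\le1/(1+\Gamma)+\delta$.*

## VI. Number of Distinct Allocations

Two allocations suffice when $p_1=p_2$. Any asymmetry changes this. Let $W_m$ be the infimum of $W$ over all policies, possibly history-dependent, that use at most $m$ distinct channels.

**Theorem 3.** *For $p_1<p_2$, there is a constant $C=C(p_1,p_2)$ such that, for every budget and every $m\ge1$,*
$$\Big|\frac{2W_m}{\varepsilon}-\max\{a_b-2m,\,0\}\Big|\le C .$$

Thus, as $\varepsilon\to0$, the single-side strategy of [3] is asymptotically optimal among all policies with $o(\log(1/\varepsilon))$ channels. To reach $W=O(\varepsilon)$, it is necessary and sufficient to use $a_b/2-O(1)$ channels.

## Appendix

### A. Proof of Lemma 1

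(a) The function $f(u)=\log\frac{1-u}{u}$ is decreasing and strictly convex on $(0,\frac12)$. Bounding it by its chord over $[\varepsilon,x]$ and using $s+t\ge x+\varepsilon$ gives $f(s)+f(t)\le f(x)+f(\varepsilon)$. Hence
$$\frac{(1-s)(1-t)}{st}\le\Gamma,$$
with equality only for $F$ and its mirror. By (2), an active $Y$ leaves $\ell$ in $[\frac{st}{(1-s)(1-t)},1]$, and the left endpoint is reached only from $s/(1-t)$. An active $N$ leaves $\ell$ in the reciprocal interval. This proves (a).

(b) Given $B$, the sequence $1/\ell_n$ is a bounded martingale, so it converges. Each active agent changes $\log\ell$ by at least $\log\lambda_0$, so only finitely many are active. The same holds given $G$, because (a) makes the two laws of the action sequence equivalent.

We have $\ell_n\le1$ after any $Y$ and $\ell_n\ge1$ after any $N$. Writing $A_n$ for the $n$th action, it follows that
$$\mathbb P(A_n=Y\mid B)+\mathbb P(A_n=N\mid G)=\mathbb E_B\,\phi(\ell_n). \tag{7}$$
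Letting $n\to\infty$ proves (b).

(c) Apply Jensen's inequality to the martingale $1/\ell_n$ and the concave function $\min\{1,\cdot\}$. ∎

### B. Proof of Proposition 1

On $[1/\Gamma,\Gamma]$ we have $\phi(\ell)\ge(1+1/\ell)/(1+\Gamma)$, with equality only at the endpoints. Take expectations, using $\mathbb E_B[1/\ell_\infty]=1$. Finally, $x\varepsilon(1+\Gamma)=x\varepsilon+(1-x)(1-\varepsilon)\le1$. ∎

### C. Proof of Lemma 2

For the lower bound,
$$\log\frac{1-s}{t}\ge\log\frac st=(\alpha-1)\log\frac1s\ge(\alpha-1)\log\frac{1-t}{s}.$$
The upper bound rearranges to $\log t\,\log(1-t)\le\log s\,\log(1-s)$. The derivative of $\log u\,\log(1-u)$ is $\psi(1-u)-\psi(u)$, where $\psi(u)=-\log(1-u)/u$ is increasing. This derivative is positive for $u<\frac12$. ∎

### D. Proof of Lemma 3

With $t=(1-s)/(\lambda r)$, the two update factors are
$$\frac{1-s}{t}=\lambda r>r,\qquad \frac{1-t}{s}=1+\frac{1-s}{s}\Big(1-\frac1{\lambda r}\Big)>1 .$$
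So the rung is active at $r$, and a $Y$ leads to $1/\lambda$. An $N$ gives $\lambda r'=(\lambda r-1+s)/s$, which is (3).

If $s\ge x$ and $\lambda r<\mu$, then the first factor is less than $\mu$. The second is less than $1+\frac{1-x}{x}(1-\frac1\mu)=\lambda$. ∎

### E. Proof of Proposition 2

We have $\lambda^k\le p_1/y<\lambda^{k+1}$, so $p_1/y<\lambda r_j<\mu$ for $j<J$. All the rungs are therefore feasible. Also $k\le a_0$, because $\lambda\ge\lambda_0$.

Let $v=2W$, which is the cost of starting a block at $\ell=1$. Since $\lambda^k\le p_1/y\le\mu$, the first $k+J$ agents are active as long as only $N$ has been played. Given $B$, there are three outcomes.

1. *One of the first $k$ agents plays $Y$.* This has probability at most $k\varepsilon$, and the cost is at most 1.

2. *The first $Y$ comes from a rung.* By Lemma 3, $\ell$ moves to $1/\lambda$ and stays there until the last agent of the block. That agent is active. With probability $\varepsilon$ it plays $Y$, at cost at most 1. Otherwise the next block starts at $\ell=1$, at cost $v$. Given $G$, this outcome has probability at most $x^k$. Its probability given $B$ is therefore $\rho\le x^k/\lambda$.

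3. *The first $k+J$ agents play $N$.* Then $\ell=r_J\ge\mu/\lambda$. If $r_J\ge\mu$, the cost is at most $1/\mu\le2\varepsilon$ by Lemma 1(c). Otherwise the last agent is active, and the cost is at most $\varepsilon+1/(\lambda r_J)\le3\varepsilon$.

Put $\sigma=(1-\varepsilon)\rho\le x^{k+1}\le2^{-k-1}$. Then
$$v\le k\varepsilon+\rho\varepsilon+\sigma v+3(1-\rho)\varepsilon\le(k+3-2\sigma)\varepsilon+\sigma v. \tag{8}$$
Consequently,
$$\frac v\varepsilon\le k+3+\frac{(k+1)\sigma}{1-\sigma}\le k+3+\frac{k+1}{2^{k+1}-1}\le a_0+4 .$$

For the second claim, apply the first to the qualities $(p_1,p_2+b)$ with zero budget. In that instance $J=0$, so (4) is the uniform policy $F$. ∎

### F. Proof of Proposition 3

Let $\alpha=\log y/\log x$, so that $\alpha\ge a_0$ by Lemma 2. We may assume $\alpha>4$. Put $K=\lfloor\alpha\rfloor-2$ and $d=x-y$. Every feasible channel has $s>d$. By (2),
$$\ell\le d\quad\Longrightarrow\quad\text{no later agent is active, and the cost is }1. \tag{9}$$
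For $0\le j\le\alpha$, Bernoulli's inequality gives
$$d^j=x^j(1-x^{\alpha-1})^j\ge x^j(1-\alpha2^{1-\alpha})\ge x^j/2 .$$

Follow the history consisting only of $N$'s, and number its active agents $0,\dots,T-1$. Here $T$ is finite by Lemma 1(a). If active agent $i<K$ plays $Y$ instead, the resulting ratio is at most $2y\,d^{-i}$. This is at most $d$, because $d^{i+1}\ge x^K/2\ge2y$.

Each active agent plays $Y$ with probability at least $\varepsilon$ given $B$. By (9), these deviations contribute at least $1-(1-\varepsilon)^{\min\{T,K\}}$ to $2W$.

If $T<K$, the all-$N$ history also contributes its probability given $G$. That probability is at least
$$d^T\ge x^T/2\ge2^{\alpha-T-1}\varepsilon\ge(K-T)\varepsilon .$$
In both cases, $2W\ge K\varepsilon-K^2\varepsilon^2/2$. Since $\varepsilon\le2^{-K-2}$, this is at least $(K-1)\varepsilon\ge(\alpha-4)\varepsilon$. ∎

### G. Proof of Proposition 4

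Let $\alpha=\log\varepsilon/\log x\ge a_b$ and $\tau=\alpha-4$. Suppose that a uniform policy $(s,t)$ has $2W<\tau\varepsilon$, so that $\tau>0$. Exchanging $s$ and $t$ does not change $W$. We may therefore assume $\varepsilon\le t\le s\le x$ and $s+t\ge x$, which are the only constraints we use.

If $s=t$, apply Proposition 1 to this channel with zero budget. It gives
$$2W\ge2s^2\ge x^2/2>x^4\tau x^\tau=\tau\varepsilon,$$
a contradiction.

Hence $t<s$, and $a:=a(s,t)>1$. Put $K=\lceil a\rceil-1\ge1$. A $Y$ after $i<K$ initial $N$'s gives $\ell=(\frac{1-t}{s})^{i-a}<\frac{s}{1-t}$, which starts a permanent cascade. Thus
$$2W\ge1-(1-t)^K\ge t. \tag{10}$$
In particular, $w:=t/\varepsilon$ lies in $[1,\tau)$, and $s\ge x-t\ge x(1-\tau2^{1-\alpha})$.

Since $\tau(\tau+4)\le2^{\tau+2}$, we have $\alpha\tau2^{1-\alpha}\le\frac12$. Bernoulli's inequality then gives $s^j\ge x^j/2$ for all real $j\in[0,\alpha]$. For $j=\alpha-1-\log_2w$, this yields $s^j\ge2^{\alpha-j-1}\varepsilon=t$. By Lemma 2,
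$$K\ge a-1\ge j-2=\tau+1-\log_2w .$$
The right side exceeds $w+1-\log_2w>\frac32$, and $\log_2w\le\frac32(w-1)$. Therefore $wK=K+(w-1)K\ge\tau+1$. Now (10) and $\varepsilon\le2^{-\tau-4}$ give
$$2W\ge1-e^{-(\tau+1)\varepsilon}\ge(\tau+1)\varepsilon-\tfrac12(\tau+1)^2\varepsilon^2\ge\tau\varepsilon,$$
a contradiction. ∎

### H. Proof of Theorem 2

**Part (a).** Since $y=x$, the mirror $(\varepsilon,x)$ is feasible. It is active on $[1/\mu,\lambda]$, and it multiplies $\ell$ by $1/\lambda$ or by $\mu$. From $\ell=1$, the channel $F$ leads to $1/\mu$ or $\lambda$. The mirror then leads to $1/\Gamma$, $1$ or $\Gamma$. Every agent is thus active until $\ell\in\{1/\Gamma,\Gamma\}$. By Lemma 1(b) and Proposition 1, the schedule is perfect.

By Lemma 1(a), a perfect uniform policy must use $F$ or its mirror, and by symmetry we may take $F$. If $b>0$, then $\mu>\lambda$. An initial $Y$ therefore leaves $\ell$ at $1/\mu\ne1/\Gamma$ forever, so the policy is not perfect.

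**A common construction for (b) and (c).** Suppose that $\varepsilon=\xi x^{q-1}$ with $q\ge2$ and $\xi<1$. Put $r_0=1$ and consider the rungs
$$R(r_0,\xi),\ R(r_1,x),\ \dots,\ R(r_{q-2},x), \tag{11}$$
where each $r_{j+1}$ is obtained from $r_j$ by (3). The $r_j$ increase, and
$$\lambda r_{q-1}-1=\frac{\lambda-1}{\xi x^{q-2}}=\frac{(\lambda-1)x}{\varepsilon}=\mu-1 .$$
So $r_{q-1}=\mu/\lambda$, and every rung in (11) has $\lambda r_j<\mu$. The full channel acts by
$$1/\lambda\mapsto\{1/\Gamma,\,1\},\qquad \mu/\lambda\mapsto\{1/\lambda,\,\mu\},\qquad \mu\mapsto\{1,\,\Gamma\}. \tag{12}$$
Consider the policy that uses the rung for $r_j$ when $\ell=r_j$ and $j\le q-2$, and uses $F$ otherwise. By Lemma 3 and (12), every agent is active until $\ell\in\{1/\Gamma,\Gamma\}$. This policy therefore attains (5).

If $\xi\ge x$, we can instead repeat the fixed block formed by (11) and one $F$. Suppose that a block starts in $\{1/\Gamma,1/\lambda,1,\mu,\Gamma\}$. By Lemma 3, the rungs move $1$ to $1/\lambda$ or $\mu/\lambda$, and they fix the other four points. By (12), the block ends in the same set. Its last agent is active unless $\ell\in\{1/\Gamma,\Gamma\}$. Hence this schedule also attains (5).

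**Part (b).** For sufficiency, it remains to check that (11) is feasible. The first rung has $s=\xi\le x$, and $t=(1-\xi)/\lambda\le y$ by (6). The sum $\xi+(1-\xi)/\lambda$ increases in $\xi$ and equals $x+\varepsilon$ at $\xi=\varepsilon$, so the budget constraint holds. The other rungs are feasible because $\lambda r_j\ge\lambda\ge(1-\xi)/y\ge p_1/y$. If $\varepsilon=x^q$, then $\xi=x$ and the schedule applies.

For necessity, suppose that $x(1-x)>y(1-\varepsilon)$. An initial $Y$ then gives $\ell_1\le y/(1-x)<1/\lambda$. The all-$Y$ history has finitely many active agents, and hence positive probability. Along it, $\ell$ never equals $1/\lambda$. The mirror is infeasible because $y<x$. By Lemma 1(a), this history does not reach $1/\Gamma$, so no policy is perfect.

**Part (c).** Garbling cannot increase either update factor, so $\ell_n$ stays in $[1/\Gamma,\Gamma]$. The argument of Appendix B, applied to (7), bounds each agent's probability of being correct by (5).

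If $\varepsilon=x$, use (a). Otherwise write $\varepsilon=\xi x^{q-1}$ with $q\ge2$ and $x\le\xi<1$, and use the schedule above. By Lemma 3, the update factors of each rung are at most those of $F$. The rung therefore lies in the triangle spanned by $F$ and the constant channels $(1,0)$ and $(0,1)$, so it is a garbling of $F$. Lemma 1(b) still applies, because the schedule uses finitely many channels, all informative. ∎

### I. Proof of Proposition 5

The only tie used in Appendix E is that of the last agent in outcome 2. Every other decision used there is strict.

Fix a number $I$ of blocks, and number the rungs in these blocks $n=1,\dots,IJ$. Increase the parameter $t$ of rung $n$ by $\eta_n=\eta^{IJ+1-n}$. This is feasible for small $\eta$, since each rung has $t<y$. As $\eta\to0$, all earlier perturbations are $o(\eta_n)$. In outcome 2, a $Y$ from rung $n$ therefore leaves
$$\ell=\lambda^{-1}\big(1+\eta_n/t+o(\eta_n)\big)>1/\lambda .$$
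So, for small $\eta$, all decisions used in the first $I$ blocks are unchanged and strict. Unroll (8) over these blocks, and bound by 1 the cost after $I$ returns. This gives
$$2W\le(a_0+4)\varepsilon+2^{-I}+o(1),$$
whatever channels are used afterwards.

For the alternating schedule, increase the parameter $t$ of the $n$th copy of $F$ by $\eta^{I+1-n}$, for $n\le I$. Whenever a pair of agents starts near $\ell=1$, the same domination puts the ratio seen by its second agent strictly inside $(1/\mu,\lambda)$. Thus $\mathbb E_B\,\phi(\ell_{2I})$ tends to its unperturbed value as $\eta\to0$. That value tends to $2/(1+\Gamma)$ as $I\to\infty$, and $2W\le\mathbb E_B\,\phi(\ell_{2I})$ by Lemma 1(c).

Finally, remove any remaining ties one agent at a time. Each agent faces finitely many ratios, so its ties lie on finitely many lines in the $(s,t)$ plane. The triangle (1) has nonempty interior, so arbitrarily small feasible changes avoid these lines. Sufficiently small changes preserve the finitely many strict decisions above, and they alter the bounds arbitrarily little. ∎

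### J. Proof of Theorem 3

All constants in this proof depend only on $p_1$ and $p_2$.

**Upper bound.** Let $Q_j$ be the channel with
$$t=\frac{\lambda-1}{\lambda^{j+1}-1},\qquad s=\frac{1-t}{\lambda}.$$
It multiplies $\ell$ by $\lambda$ after an active $N$, and divides it by $\lambda^j$ after an active $Y$. Its parameter $t$ decreases in $j$, is at most $\lambda^{-j}$, and equals $\varepsilon$ at $j=a_b$. Also, $s$ decreases and $s+t$ increases with $t$. Fix an integer $j_0\ge1$ with $\lambda_0^{-j_0}\le y$. Then $Q_j$ is feasible for $j_0\le j\le a_b$.

Put $M=\lfloor a_b\rfloor$. Let $\nu\le m-1$ be the largest nonnegative integer such that $\nu=0$ or $M-2\nu\ge j_0$. Put $n=M-2\nu+1$, so that
$$2\le n\le\max\{a_b-2m+3,\ j_0+2\}.$$
For the $\nu$ values $j=M,M-2,\dots,M-2\nu+2$, use $Q_j$ when $\ell\in\{\lambda^{j-1},\lambda^j\}$. Use $F$ everywhere else. This policy has at most $m$ channels.

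Let $\bar v$ be the larger of the costs at $\ell=1$ and $\ell=1/\lambda$. From either point, a run of $N$'s meets at most $n+1$ active full agents and then the channels $Q_j$. It ends at $\lambda^{M+1}>\mu$, at cost at most $2\varepsilon$.

A $Y$ from some $Q_j$ returns $\ell$ to $1$ or $1/\lambda$. Given $G$, such a return has probability at most $x^n$ from the starting point $1$, and at most $x^{n+1}$ from $1/\lambda$. Given $B$, these bounds become $x^n$ and $\lambda x^{n+1}\le x^n$. Hence
$$\bar v\le(n+3)\varepsilon+2^{-n}\bar v,$$
and so $2W_m\le\bar v\le(n+5)\varepsilon$.

**Lower bound.** Let $\alpha=\log\varepsilon/\log x\ge a_b$ and $d=x-y>0$, and note that (9) still holds. We may assume that $\varepsilon$ is below a small constant, since otherwise $a_b$ is bounded.

Let $v_*$ be the infimum of the cost over all policies with at most $m$ channels and all their possible histories with $\ell\le1$. By Proposition 2,
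$$v_*\le2W_m\le(\alpha+4)\varepsilon .$$
Choose such a policy and such a history $\mathcal H$ with $v(\mathcal H)\le v_*+\varepsilon<1$. By (9), its ratio $z_0$ lies in $(d,1]$.

Follow the continuation of $\mathcal H$ in which every active agent plays $N$. Number these agents $0,\dots,T-1$, let $(s_i,t_i)$ be their channels, and put $z_{i+1}=z_i(1-t_i)/s_i$. Then $z_i\ge d\lambda_0^i$, so $T$ is finite, and (2) gives $t_i\le\lambda_0^{-i}/d$. In particular, $\sum_i t_i$ is bounded by a constant. Since $t_i<\frac12$ and $s_i\ge\max\{d,x-t_i\}$, there is a constant $c\in(0,1]$ with
$$\pi_i:=\prod_{j<i}(1-t_j)\ge c,\qquad \frac1{z_i}\ge\prod_{j<i}s_j\ge c\,x^i\qquad(0\le i\le T). \tag{13}$$

If agent $i$ plays $Y$ instead, the ratio becomes $z_i'=z_it_i/(1-s_i)\le1$, and the cost becomes some $v_i\ge v_*$. Conditioning on the first active $Y$ gives
$$v(\mathcal H)-v_*=\sum_{i<T}\pi_it_i(v_i-v_*)+\pi_T\big(\phi(z_T)-v_*\big).$$
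Dividing by $\pi_T$ and using $\pi_i\ge\pi_T\ge c$, we obtain
$$\sum_{i<T}t_i(v_i-v_*)+\phi(z_T)\le v_*+\varepsilon/c. \tag{14}$$

Put $\theta=x^{3/2}$ and $K=\lfloor\alpha-C_1\rfloor$, where $C_1$ is a large constant. Choose a constant $i_0$ such that $(1-t_i)^2\ge\sqrt x$ for all $i\ge i_0$. Each index with $i_0\le i<\min\{T,K\}$ falls into at least one of three cases.

1. *$z_i'\le d$.* By (9), $v_i=1$, so the $i$th term of (14) is at least $\varepsilon(1-v_*)$.

2. *$d<z_i'\le\theta$.* An agent who is active at a ratio at most $\theta$ has $s\le\theta$, and hence $t\ge x-\theta$ by (1). By (9), the all-$Y$ continuation has at most $D=\lceil\log(1/d)/\log\lambda_0\rceil$ active agents. Thus $v_i\ge\kappa:=(x-\theta)^D$, while $v_*\le\kappa/2$ for small $\varepsilon$. By (13), $t_i=z_i'(1-s_i)/z_i\ge dc\,x^i/2$. Since $x^i\ge2^{C_1}\varepsilon$, the $i$th term is at least $\varepsilon$ when $C_1$ is large enough.

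3. *$\theta<z_i'\le1$.* Each channel accounts for at most two such indices. Indeed, $z_{i+2}/z_i\ge\sqrt x/x^2=1/\theta$. If the same channel were active at an index $j\ge i+2$, then $z_j'=z_i'z_j/z_i>1$, which is impossible.

So all but at most $2m$ of these indices contribute at least $\varepsilon(1-v_*)$ to (14), and every other term is nonnegative. If $T<K$, then (13) also gives $\phi(z_T)\ge c\,x^T\ge(K-T)\varepsilon$ for large $C_1$. In all cases,
$$\frac{v_*}{\varepsilon}+\frac1c\ge(1-v_*)(K-i_0-2m)\ge K-i_0-2m-\alpha v_* .$$
The quantity $\alpha v_*\le\alpha(\alpha+4)2^{-\alpha}$ is bounded. Hence $2W_m/\varepsilon\ge v_*/\varepsilon\ge a_b-2m-C$. Together with $W_m\ge0$, this proves the lower bound. ∎
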